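# A Computational–Statistical Gap for Linear Bandits with Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a bandit problem depends on the action, precise evaluations of poor actions can replace imprecise evaluations of good ones. Information Directed Sampling (IDS) makes this trade at little computational cost, and one may hope that a suitable information gain function makes it nearly optimal for every noise function. We show that no polynomial-time policy has this property, under a standard hypothesis on the complexity of $k$-Clique. For every such policy, there are linear bandits in $\mathbb R^d$, with an explicit list of actions and known Gaussian noise, whose minimax regret is bounded by a constant, while the policy suffers regret $\Omega(d)$. This amounts to $\Omega(\sqrt T)$ regret if all noise levels are at most one, and to $\Omega(T)$ regret otherwise. The same gap holds for Bayesian regret under a Gaussian prior. It is the largest possible gap: up to logarithmic factors, a polynomial-time policy attains the minimax regret plus $d$ on every instance. The proof rests on a new, self-contained inapproximability theorem for short linear dependences.

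## 1 Introduction

A learner facing heteroscedastic noise has to decide where uncertainty matters and where it can be removed cheaply. Kirschner and Krause (2018) showed that UCB and Thompson Sampling overlook the second question. Their frequentist version of IDS addresses it by minimizing a ratio of regret and information gain, which only takes a search over pairs of actions. They left open how to choose the information gain function, and how to obtain bounds that adapt to general noise functions.

Behind both questions is a basic one: *can an efficient policy extract from a noise function all the advantage that it offers?* For a finite linear bandit, there is no apparent obstacle. Estimation is weighted least squares, and both the greedy action and the quietest action are found by enumeration. We show that the answer is nevertheless negative. Quiet actions can be useless one at a time and decisive in a small group, and such a group can be hidden from any efficient policy. The policy then does no better, up to a constant factor, than if the quiet actions were absent.

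### 1.1 Related Work

IDS is due to Russo and Van Roy (2014). Frequentist variants attain the optimal dependence on the horizon, up to logarithms, in finite linear partial monitoring (Kirschner et al., 2020), and the asymptotically optimal regret in linear bandits (Kirschner et al., 2021). For kernel bandits at a fixed noise level, the information gain determines the minimax regret up to logarithms (Camilleri et al., 2021; Ma and Scarlett, 2026). Finite-time bounds that adapt to the action set or the variance commonly carry an additive polynomial in $d$ (Wagenmaker et al., 2021; Ezer et al., 2026). We show that an additive $d$ can be computationally necessary when it is statistically unnecessary.

Computational barriers are known for optimism on large action sets (Dani et al., 2008), for reinforcement learning with linear value functions (Kane et al., 2022), and for bandits with general reward classes (Brukhim et al., 2025). We know of no earlier gap for linear bandits with listed actions and parameters in the Euclidean ball.

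Our reduction concerns the shortest linear dependence among given vectors, which is NP-hard to compute (Tillmann and Pfetsch, 2014). The related problem of sparse regression is quasi-NP-hard to approximate within $2^{\log^{1-\alpha}n}$ (Foster et al., 2015). Closest to our work, Bhattacharyya et al. (2021) prove W[1]-hardness of approximating the shortest dependence over large finite fields within any constant factor. They build on the threshold graphs of Lin (2018). We borrow the use of common neighborhoods and of local constraints at both ends of an edge from these two papers, and an expansion argument from Sipser and Spielman (1996). The new step is to restrict a product code to a sparse random set of coordinates. This separates a constant from a power of the input size.

### 1.2 Contributions

- In Theorem 1, we show that every efficient policy has regret $\Omega(d)$ on instances with minimax regret $O(1)$. This covers IDS with any efficiently computable gap estimate and information gain function.
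- In Theorem 2, we give a matching efficient policy. Its additive term disappears when the signal-to-noise ratio of every action is bounded.
- In Theorem 4, we prove that it is hard to distinguish vector families with a dependence of constant size from families in which every subset of size half the dimension is independent.

## 2 Problem Statement

An *instance* $\mathcal I$ consists of a list $\mathcal X$ of $K\ge2$ rational vectors in the unit ball of $\mathbb R^d$, a positive rational noise function $\rho$ on $\mathcal X$, and a horizon $T$. In round $t$, the policy chooses $x_t\in\mathcal X$ and observes
$$y_t=\langle x_t,\theta\rangle+\rho(x_t)\xi_t ,$$
where the $\xi_t$ are independent standard Gaussians. The gaps are $\Delta(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle$, and the regret is $R_T=\sum_{t\le T}\Delta(x_t)$. The *minimax regret* of the instance is
$$R^*=\inf_\pi\sup_{\|\theta\|\le1}\mathbb E_\theta^\pi R_T ,$$
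with no computational restriction on $\pi$.

Let $|\mathcal I|$ be $T$ plus the bit length of $(\mathcal X,\rho)$. A policy is *efficient* if it is a probabilistic Turing machine that receives $\mathcal I$, reads digits of the observations on demand, and runs in total time $|\mathcal I|^a$ for some constant $a$. In particular, it knows $\rho$.

**Clique Hypothesis.** There is no constant $a_0$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(N^{a_0})$ whether an $N$-vertex graph contains a $k$-clique.

This is a randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$. It follows from the randomized Exponential Time Hypothesis by the reduction of Chen et al. (2006).

**Example 1 (Quiet actions that only help together).** Write $\theta=(\theta_1,\theta_2,\theta')$, and take two actions $\frac12(1,\pm1,0)$ with unit noise. On their own, they have minimax regret of order $\sqrt T$. Now add almost noise-free actions $\eta(0,\epsilon b_i,v_i)$, where $\eta$ and $\epsilon$ are small. Their observations are dominated by the nuisance terms $\langle v_i,\theta'\rangle$. As long as the chosen $v_i$ are linearly independent, they reveal almost nothing about $\theta_2$. A dependence cancels the nuisance and, for generic $b$, reveals $\theta_2$.

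Any $d-1$ of the $v_i$ are dependent, so about $d$ quiet evaluations suffice. Kirschner and Krause make the same observation for $d$ noise-free basis vectors. A dependence among $s\ll d$ vectors reduces the regret to $O(s)$, provided that it can be found.

## 3 The Regret of Efficient Policies

Our main result is the following lower bound.

**Theorem 1 (Regret Lower Bound for Efficient Policies).** *Assume the Clique Hypothesis. Let $\pi$ be an efficient policy, and let $(T,\rho_1)$ be either $(d^2,1)$ or $(4d,\lceil\sqrt d/2\rceil)$.*

*There is a constant $C$ such that, for infinitely many $d$, some instance in $\mathbb R^d$ with horizon $T$ satisfies*
$$R^*\le C\qquad\text{and}\qquad\sup_{\|\theta\|\le1}\mathbb E^\pi_\theta R_T\ge\frac d{300}.$$
*The instance has at most $d^C$ actions and two noise levels, $\rho_1$ and some $\rho_0\in[d^{-C\log d},1]$.*

*For every $\alpha>0$, the same holds with $\rho_0\ge d^{-C}$ and $R^*\le d^\alpha$, where $C$ also depends on $\alpha$.*

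*Both statements also hold for the Bayes-optimal regret and the Bayesian regret of $\pi$, under a Gaussian prior that depends only on $d$ and $T$.*

The constant $C$ depends on the policy, since a larger polynomial running time allows the enumeration of larger groups of actions.

To state the matching upper bound, define for an allocation $\tau\in[0,\infty)^{\mathcal X}$
$$V(\tau)=I+\sum_x\tau_x\frac{xx^\top}{\rho(x)^2}.$$
Let $d_T=\max_{\sum_x\tau_x\le T}\operatorname{tr}(I-V(\tau)^{-1})\le d$ be the effective dimension, and let $\Lambda=\max_x\|x\|/\rho(x)$ be the largest signal-to-noise ratio.

**Theorem 2 (Regret Upper Bound for an Efficient Policy).** *There are an efficient policy and an absolute constant $C$ such that, on every instance and with $L=\log(2dKT)$,*
$$\sup_{\|\theta\|\le1}\mathbb E_\theta R_T\le C\Big(1+\sqrt L\,R^*+\min\big\{L^2d_T,\ L^{3/2}\Lambda^2R^*\big\}\Big).$$

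The policy is a weighted variant of RegretMED (Wagenmaker et al., 2021), and we defer it to Appendix A. The two theorems identify the price of computational efficiency.

**Corollary 3.** *An efficient policy attains regret $O(\sqrt L\,R^*+dL^2)$ on all instances. Under the Clique Hypothesis, no efficient policy attains $F(R^*)\,d^{1-\alpha}(\log|\mathcal I|)^c$ on all instances, for any $\alpha,c>0$ and any non-decreasing function $F$.*

*Proof.* The first claim is Theorem 2. On the instances in the first statement of Theorem 1, we have $R^*\le C$ and $\log|\mathcal I|=O(\log d)$, so the second bound is $o(d)$. $\square$

We outline the proof of Theorem 1. Section 4 turns a graph into vectors that have a short dependence if the graph has a $k$-clique, and only long dependences otherwise. Section 5 inserts these vectors into Example 1. Without a clique, every policy has regret $\Omega(d)$. An efficient policy that does better in the presence of a clique can therefore be simulated to detect it.

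## 4 Hiding a Short Linear Dependence

Fix $k\ge3$ and put $m=\binom k2$. Throughout Sections 4 and 5, $N$ is sufficiently large in terms of $k$. Let $q$ be the least power of two with $q^m\ge N^2$, and set
$$D=\lfloor q^{1/(4m+8)}\rfloor=N^{\Theta(1/k^4)}.$$

**Theorem 4 (Gap for Linear Dependence).** *There is a randomized algorithm that takes an $N$-vertex graph and an integer $2\le g\le D$, and outputs at most $N^5$ vectors $v_i\in\mathbb Z^{2D}$ of norm at most $N^{C_k}$. Here $C_k$ is an integer depending only on $k$, and the running time is $N^{O(1)}$ with an absolute exponent.*

*Let $s=3m(2m+1)^2g$, and let $r$ be the least integer with $g^r>D$. With probability at least $0.97$:*

*(a) If the graph has a $k$-clique, then $\sum_iw_iv_i=0$ for some real $w\ne0$ with at most $s$ non-zero entries.*

*(b) If it has no $k$-clique, then every real $w$ with at most $D$ non-zero entries satisfies*
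$$\Big\|\sum_iw_iv_i\Big\|\ge N^{-C_kr}\|w\|_\infty .$$

For $g=2$, the shortest dependence has size $O(k^6)$ in one case and exceeds $D$ in the other. Any $2D+1$ of the vectors are dependent, so the second bound is optimal up to a factor of about two.

We begin with a gap of only $m$ against $m+1$, using the hyperconnectivity matroid of Kalai (1985). Number the vertices $1,\dots,N$ and let $\phi(p)=(1,p,\dots,p^{k-3})$. For an edge $i=\{p,p'\}$ with $p<p'$, define
$$u_i=e_p\otimes\phi(p')-e_{p'}\otimes\phi(p).$$

**Lemma 5.** *The vectors $u_i$ contain a dependent subfamily of size at most $m$ if and only if the graph has a $k$-clique.*

*Proof.* Extend the coefficients on the edges to an antisymmetric matrix $a$. Then $\sum_ia_iu_i=0$ says that $\sum_{p'}a_{pp'}\phi(p')=0$ for every $p$. Any $k-2$ of the vectors $\phi(p')$ are independent. Hence every vertex in the support of a dependence has degree at least $k-1$ in that support. Such a graph has at least $m$ edges, with equality only for a $k$-clique.

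Conversely, the $k$ vectors $\phi(p)\in\mathbb R^{k-2}$ on a clique satisfy two independent linear relations $c$ and $c'$. Then $a_{pp'}=c_pc'_{p'}-c'_pc_{p'}$ is a non-zero solution. $\square$

Let $n\le N^2$ be the number of edges, and set
$$h=(2m+1)^2g,\qquad J=100\,h\,q^m .$$
For large $N$, we have $n\le J\le D^2q^m\le N^3$. Let $\Gamma\subseteq[n]\times[J]$ contain each pair independently with probability $1/q$. We call the elements of $[n]$ rows and those of $[J]$ columns. At this density, $m$ given rows share many columns, but small parts of $\Gamma$ are sparse.

**Lemma 6.** *Each of the following holds with probability at least $0.99$.*

*(i) For a fixed set $A$ of $m$ rows, at least $2h+1$ columns $j$ satisfy $A\times\{j\}\subseteq\Gamma$.*

*(ii) All sets $A$ of at most $D$ rows and $B$ of at most $D$ columns satisfy*
$$|\Gamma\cap(A\times B)|\le(m+\tfrac12)(|A|+|B|).\tag{1}$$

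*Proof.* The count in (i) is binomial with mean $100h$, and Chebyshev's inequality applies.

For (ii), fix non-empty $A$ and $B$. The probability that $A\times B$ contains at least $t$ pairs of $\Gamma$ is at most $\binom{|A||B|}{t}q^{-t}\le(D^2/q)^t$. Since $q\ge D^{4m+8}$,
$$J\,(D^2/q)^{m+1/2}\le D^{2m+3}q^{-1/2}\le1/D .$$
There are at most $J^{a+b}$ pairs of sets of sizes $a$ and $b$. Therefore (1) fails with probability at most $\sum_{a,b\ge1}D^{-a-b}=(D-1)^{-2}$. $\square$

The next lemma says that an approximate dependence needs many large coefficients.

**Lemma 7.** *Let $U\ge1$, and let $a_1,a_2,\dots$ be vectors of norm at most $U$. Suppose that $\|\sum_jc_ja_j\|\ge\|c\|_\infty/U$ whenever $c$ has at most $p$ non-zero entries. Put $\kappa=1/(2U^2D)$.*

*If $c$ has at most $D$ non-zero entries, $\|c\|_\infty\ge\tau$ and $\|\sum_jc_ja_j\|<\tau/(2U)$, then more than $p$ entries of $c$ have modulus at least $\kappa\tau$.*

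*Proof.* Otherwise, these entries, which include the largest one, contribute a vector of norm at least $\tau/U$. The remaining entries contribute at most $DU\kappa\tau=\tau/(2U)$. This contradicts the triangle inequality. $\square$

*Proof of Theorem 4.*

**Step 1) Construction.** Let $P=N^5$. Apply the random projection of Lemma 11 (Appendix B) to the $h$-dimensional coordinate subspaces of $\mathbb R^P$. The first $J$ columns of the resulting matrix are vectors $\psi_1,\dots,\psi_J\in\mathbb Z^{2h}$. With probability at least $0.99$,
$$\Big\|\sum_jc_j\psi_j\Big\|\ge\tfrac12\|c\|\quad\text{whenever $c$ has at most $h$ non-zero entries.}\tag{2}$$
For $(i,j)\in\Gamma$, define
$$z_{ij}=(e_j\otimes u_i,\ e_i\otimes\psi_j).$$
A combination $\sum w_{ij}z_{ij}$ thus consists of the blocks
$$\sum_iw_{ij}u_i\ \text{ for each column }j,\qquad\sum_jw_{ij}\psi_j\ \text{ for each row }i.\tag{3}$$
Both the number and the dimension of the $z_{ij}$ are at most $P$. Apply Lemma 11 again, to the spans of $D$ of them. This gives a matrix $G$ with $2D$ rows, and the output is $v_{ij}=Gz_{ij}$. All integers involved have $O_k(\log N)$ bits, which proves the claims on size and running time.

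**Step 2) Graphs with a clique.** Let $a$ be a dependence from Lemma 5, supported on the $m$ edges of a fixed clique. By Lemma 6(i), these rows have $2h+1$ common columns. The corresponding vectors $\psi_j\in\mathbb R^{2h}$ satisfy a non-zero relation $c$. Then $w_{ij}=a_ic_j$ is supported on $\Gamma$ and makes every block in (3) vanish. It has at most $m(2h+1)\le s$ non-zero entries.

**Step 3) Graphs without a clique.** Assume (1), (2) and the conclusion of Lemma 11 for $G$. Together they hold with probability at least $0.97$.

By Lemma 5, any $m$ of the integer vectors $u_i$ are independent, so their Gram determinant is at least one. Their largest singular value is $N^{O_k(1)}$, and therefore the smallest is at least $N^{-O_k(1)}$. Consequently, for some $U=N^{O_k(1)}$, Lemma 7 applies to the $u_i$ with $p=m$ and to the $\psi_j$ with $p=h$.

Let $w$ have at most $D$ non-zero entries and $\|w\|_\infty=1$. Suppose that
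$$\Big\|\sum w_{ij}z_{ij}\Big\|<\frac{\kappa^{2r}}{2U}.\tag{4}$$
Let $A_t$ and $B_t$ be the sets of rows and of columns that contain an entry of modulus at least $\kappa^t$. All these sets have size at most $D$, and $A_0$ is non-empty.

Let $t<2r$. By (3), (4) and Lemma 7, every row in $A_t$ has more than $h$ entries of modulus at least $\kappa^{t+1}$. These entries lie in columns of $B_{t+1}$. Using (1) and $h\ge2m+1$,
$$h|A_t|\le(m+\tfrac12)(|A_t|+|B_{t+1}|),\qquad\text{so}\qquad|B_{t+1}|\ge\frac{h|A_t|}{2m+1}.$$
In the same way, every column in $B_t$ has at least $m+1$ such entries, and
$$(m+1)|B_t|\le(m+\tfrac12)(|A_{t+1}|+|B_t|),\qquad\text{so}\qquad|A_{t+1}|\ge\frac{|B_t|}{2m+1}.$$
Two consecutive steps multiply $|A_t|$ by at least $h/(2m+1)^2=g$. Hence $|A_{2r}|\ge g^r>D$, a contradiction.

So (4) is false, and $\|\sum w_{ij}v_{ij}\|\ge\kappa^{2r}/(4U)\ge N^{-C_kr}$ for a suitable $C_k$. $\square$

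## 5 Regret Bounds on the Hard Instances

Take the output of Theorem 4, and let $d=2D+2$. Choose $(T,\rho_1)$ as in Theorem 1. In both cases $T\ge4d$ and $T\rho_1^2\ge d^2$. Set
$$\sigma=N^{-C_kr},\qquad\epsilon=\frac{\sigma}{200d^2},\qquad\eta=\frac1{T(128+N^{C_k})},\qquad\rho_0=\frac{\eta\epsilon}{T^2}.$$
Draw the $b_i$ independently and uniformly from $\{1,\dots,128\}$. The instance has two *loud* actions with noise $\rho_1$,
$$x_\pm=\tfrac12(1,\pm1,0),$$
and *quiet* actions with noise $\rho_0$,
$$x^{(0)}=\eta(1,0,0),\qquad x^{(i)}=\eta(0,\epsilon b_i,v_i).$$
Every quiet action has norm at most $1/T$.

Let $\Pi$ be the Gaussian prior with $\theta_1=\frac12$ and independent $\theta_2\sim\mathcal N(0,d^2/T^2)$ and $\theta'\sim\mathcal N(0,d^{-2}I_{2D})$. Note that $\mathbb E_\Pi\|\theta\|\le1$.

**Lemma 8.** *Suppose that the conclusion of Theorem 4(a) holds. With probability at least $0.99$ over $b$, some policy satisfies $\mathbb E_\theta R_T\le2(s+2)\|\theta\|+2$ for all $\theta\in\mathbb R^d$. In particular, the minimax regret and the Bayes-optimal regret under $\Pi$ are at most $2s+6$.*

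*Proof.* Fix the dependence $w$, and condition on all $b_i$ except one with $|w_i|=\|w\|_\infty$. At most one of its $128$ values gives $|\langle w,b\rangle|<\|w\|_\infty/2$. Assume that this does not occur.

Play $x^{(0)}$ and each $x^{(i)}$ with $w_i\neq0$ once, and call the observations $y^{(0)}$ and $y^{(i)}$. Since $\sum_iw_iv_i=0$, the estimators
$$\hat\theta_1=\frac{y^{(0)}}\eta,\qquad\hat\theta_2=\frac{\sum_iw_iy^{(i)}}{\eta\epsilon\langle w,b\rangle}$$
are unbiased. Their standard deviations are at most $2\sqrt s\,\rho_0/(\eta\epsilon)\le1/T$, because $s=O_k(D)$. These plays cost at most $2(s+1)\|\theta\|$.

Then commit to the action with the best estimated reward among $x_+$, $x_-$ and $x^{(0)}$. These three use only the first two coordinates and have mutual distance at most one. The expected loss against the best of them is therefore at most $\sqrt2/T$ per round. No quiet action beats $x^{(0)}$ by more than $2\|\theta\|/T$. Summing over the rounds proves the claim. $\square$

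Let $\mathcal E$ be the event that $\|\theta\|\le1$, that $|\theta_2|\ge d/(2T)$, and that at least one of the following occurs:

- the policy makes more than $D$ quiet plays;
- the policy plays the worse loud action at least $T/4$ times.

On this event, and under $\Pi$, a quiet action has gap at least $\frac14-\frac1T\ge\frac15$, and the worse loud action has gap at least $|\theta_2|$. Hence
$$R_T\ge d/10\quad\text{on }\mathcal E.\tag{5}$$

**Lemma 9.** *Suppose that the conclusion of Theorem 4(b) holds. Then every policy, efficient or not, satisfies $\mathbb P_\Pi(\mathcal E)\ge1/15$.*

*Proof.* Modify the policy so that, when it is about to make its $(D+1)$-th quiet play, it plays $x_+$ until the end. Add the noise-free rewards of the quiet actions played to the transcript, and condition on the internal randomness of the policy.

Condition also on $|\theta_2|=\delta\in[d/(2T),d/T]$. Let $\mathbb P_\pm$ be the laws of the transcript for $\theta_2=\pm\delta$, with $\theta'$ integrated out. We bound $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$ by the chain rule. Loud plays contribute at most $T\delta^2/(2\rho_1^2)\le\frac12$. Plays of $x^{(0)}$ and repetitions of quiet actions contribute nothing.

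Given the past and the sign of $\theta_2$, the reward of a new quiet action has its Gaussian conditional law given the earlier quiet rewards. Its variance, and the difference of its means under the two signs, depend only on the sequence of quiet actions chosen. Along any realized sequence $S$ of distinct indices, the one-step divergences therefore add up to the divergence for the fixed design $S$. Let $W_S$ be the matrix with columns $v_i$, $i\in S$. That divergence is
$$
2\delta^2\epsilon^2d^2\;b_S^\top(W_S^\top W_S)^{-1}b_S
=2\delta^2\epsilon^2d^2\sup_{w\ne0}\frac{\langle w,b_S\rangle^2}{\|W_Sw\|^2}
\le2\delta^2\epsilon^2d^2\Big(\frac{128D}\sigma\Big)^2\le\frac1{50},
$$
where we used $|S|\le D\le d/2$ and $\delta\le\frac14$.

By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ have total variation distance at most $0.51$. The loud action played more often is thus the worse one with probability at least $0.245$, and it is played at least $(T-D)/2\ge T/4$ times. On such a run, the original policy either made the same plays or made more than $D$ quiet plays.

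Finally, $|\theta_2|$ lies in the stated interval with probability at least $0.299$. In that case, $\|\theta\|>1$ requires $\|\theta'\|^2>\frac12$, which has probability at most $2/d$. Therefore $\mathbb P_\Pi(\mathcal E)\ge0.299\cdot0.245-2/d\ge1/15$. $\square$

*Proof of Theorem 1.* For the first statement, take $g=2$. Then $s=O_k(1)$ and $r\le1+\log_2D$. For the second, take $g=\lceil D^{1/j}\rceil$ with a fixed integer $j>1/\alpha$. Then $r\le j+1$, and $2s+6\le d^\alpha$ for large $N$. Since $N\le d^{O_k(1)}$ and $\rho_0\ge N^{-O_k(r)}$, the instances have the claimed size and noise levels.

Call an instance *easy* if it comes from a graph with a $k$-clique and satisfies the conclusion of Lemma 8. Suppose that, for every $k$ and all sufficiently large $N$, all easy instances satisfy
$$\mathbb E^\pi_\Pi\big[R_T\mathbf 1\{\|\theta\|\le1\}\big]<d/300.\tag{6}$$
By (5), we then have $\mathbb P_\Pi(\mathcal E)\le1/30$ on these instances.

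Given a graph, construct the instance and simulate $\pi$ a large constant number of times, with independent draws from $\Pi$. Report a clique if $\mathcal E$ occurs in less than $1/20$ of the runs. By Theorem 4 and Lemmas 8 and 9, the answer is correct with probability at least $0.9$. Small graphs are handled by enumeration.

For large $N$, we have $|\mathcal I|\le N^7$. The policy reads at most $|\mathcal I|^a$ digits, and each observation has conditional density at most $1/\rho_0$. Sampling the Gaussians to $|\mathcal I|^{O(a+1)}$ digits therefore changes the law of the run, and the probability of $\mathcal E$, by $o(1)$. The total running time is a power of $N$ whose exponent does not depend on $k$. This contradicts the Clique Hypothesis.

Hence, for some $k$, (6) fails on easy instances of arbitrarily large dimension. The left-hand side of (6) is a lower bound on both the worst-case regret and the Bayesian regret of $\pi$. $\square$

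## 6 Conclusion and Future Work

Under the Clique Hypothesis, the additive price of computational efficiency in finite linear bandits with heteroscedastic noise is $d$, up to logarithmic factors. No efficiently computable information gain function removes it. By Theorem 2, a gap beyond logarithmic factors requires actions whose noise is far below their signal, and a minimax regret below the effective dimension.

Two questions remain. Our hypothesis is stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and we do not know whether the latter suffices. Also, the ratio $\Lambda$ in our instances is at least a large power of $d$, so the optimal trade-off at intermediate signal-to-noise ratios is open.

## Appendix A. Proof of Theorem 2

If $R^*=0$, all actions coincide, so assume $R^*>0$. Fix $\theta$ in the unit ball, with optimal action $x^*$ and gaps $\Delta$.

**Step 1) Extracting a design from a minimax policy.**

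**Lemma 10.** *Let $\varepsilon\ge40R^*/T$ and $\lambda=20R^*/(\varepsilon T)$. There is an allocation $\tau$ such that*
$$\sum_x\tau_x(\Delta(x)+\varepsilon)\le\frac{22R^*}\lambda,\qquad\|x-x^*\|_{V(\tau)^{-1}}\le2\lambda(\Delta(x)+\varepsilon)\quad\text{for all }x.$$

*Proof.* Take a policy with worst-case regret at most $2R^*$, and let $\tau$ be its expected play counts under $\lambda\theta$. Then $\sum_x\tau_x=T$ and $\lambda\sum_x\tau_x\Delta(x)\le2R^*$. This gives the first claim.

Let $\|\zeta\|_{V(\tau)}\le\frac12$. Both $\lambda\theta+\zeta$ and $\lambda\theta-\zeta$ lie in the unit ball. The divergence from the law under $\lambda\theta$ to the law under either of them is at most $\frac18$, so the total variation distance is at most $\frac14$.

By Markov's inequality, the average action $\bar x$ is $(10R^*/T)$-optimal for the true parameter with probability at least $\frac45$. Under $\lambda\theta$, it is therefore $(10R^*/T)$-optimal for both perturbed parameters with probability at least $1-2(\frac15+\frac14)>0$. For such an $\bar x$,
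$$\langle x-\bar x,\lambda\theta+\zeta\rangle+\langle x^*-\bar x,\lambda\theta-\zeta\rangle\le20R^*/T=\lambda\varepsilon .$$
Since $\langle\bar x,\theta\rangle\le\langle x^*,\theta\rangle$, this gives $\langle x-x^*,\zeta\rangle\le\lambda(\Delta(x)+\varepsilon)$. Take the supremum over $\zeta$. $\square$

**Step 2) The policy.** Let $\beta=500\sqrt L$. Start with $\varepsilon=2$, gap estimates $\hat\Delta=0$ and an arbitrary action $\hat x$. Repeat the following phase until the horizon is reached.

1. Put $c(x)=\hat\Delta(x)+\varepsilon$. Minimize the cost $\sum_x\tau_xc(x)$ subject to $\|x-\hat x\|_{V(\tau)^{-1}}\le c(x)/\beta$ for all $x$.
2. If the cost exceeds $\varepsilon T$, or if $\varepsilon\le1/T$, play $\hat x$ until the end.
3. Let $\ell_x=\tau_x\|x\|^2_{V(\tau)^{-1}}/\rho(x)^2$ and $p_x=\min\{1,16L\ell_x\}$. Select each $x$ independently with probability $p_x$, and play each selected action $\lceil\tau_x/p_x\rceil$ times.
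4. With $n$ the play counts of this phase, compute $\hat\theta=V(n)^{-1}\sum_tx_ty_t/\rho(x_t)^2$ from its observations. Let $\hat x$ maximize $\langle x,\hat\theta\rangle$, set $\hat\Delta(x)=\langle\hat x-x,\hat\theta\rangle$, and halve $\varepsilon$.

The rounding in line 3 is the sampling scheme of Spielman and Srivastava (2011). Line 1 is a semidefinite program, and only solutions with $\sum_x\tau_x\le T$ are used. It can be solved in polynomial time up to an exponentially small error. The constants below leave room for such errors, and we omit them. At most $\log_2(4T)\le2L$ phases are executed.

**Step 3) Accuracy of the gap estimates.** We claim that each phase preserves the invariant
$$|\hat\Delta(x)-\Delta(x)|\le\tfrac12(\Delta(x)+\varepsilon)\quad\text{for all }x,\tag{7}$$
except with probability $2/T^2$. The invariant holds initially, and it implies
$$\tfrac12(\Delta(x)+\varepsilon)\le c(x)\le\tfrac32(\Delta(x)+\varepsilon),\qquad\Delta(\hat x)\le\varepsilon .$$

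Consider the rounded design before taking ceilings, normalized by $V(\tau)^{-1/2}$ on both sides. Each random summand has norm at most $1/(16L)$, and the deterministic summands can be split into pieces of that size. By Lemma 12, $V(n)\succeq V(\tau)/2$ except with probability $T^{-2}$.

Given $n$, the error $\langle z,\hat\theta-\theta\rangle$ is Gaussian, with bias and standard deviation at most $\|z\|_{V(n)^{-1}}$. Except with a further probability $T^{-2}$, all $x$ therefore satisfy
$$e(x):=|\langle x-\hat x,\hat\theta-\theta\rangle|\le3\sqrt{2L}\,\frac{c(x)}\beta\le\frac{\Delta(x)+\varepsilon}{64}.$$
The new maximizer $\hat x'$ has $\Delta(\hat x')\le e(\hat x')+e(x^*)$, so $\Delta(\hat x')\le2\varepsilon/63$. The new estimate of $\Delta(x)$ has error at most
$$\Delta(\hat x')+e(\hat x')+e(x)\le\Delta(x)/64+\varepsilon/15 .$$
This proves (7) for $\varepsilon/2$.

**Step 4) Bounding the cost.** Let $\varepsilon^*=500\beta R^*/T$. Suppose that (7) holds and $\varepsilon\ge\varepsilon^*$, and take $\tau$ and $\lambda$ from Lemma 10. The triangle inequality gives
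$$\|x-\hat x\|_{V(\tau)^{-1}}\le2\lambda(\Delta(x)+3\varepsilon)\le12\lambda c(x).$$
Put $\mu=(12\lambda\beta)^2\le1$. Since $V(\mu\tau)\succeq\mu V(\tau)$, the allocation $\mu\tau$ is feasible. Its cost is at most
$$33\mu R^*/\lambda\le T(\varepsilon^*)^2/(2\varepsilon).$$

Thus the policy commits only if $\varepsilon<\varepsilon^*$ or $\varepsilon\le1/T$, and committing costs at most $\varepsilon^*T+1$. Every executed phase has cost at most $T\min\{\varepsilon,(\varepsilon^*)^2/\varepsilon\}$. Over the dyadic values of $\varepsilon$, these bounds add up to at most $4\varepsilon^*T$.

**Step 5) Completing the proof.** In a phase, action $x$ is played at most $\tau_x+p_x$ times in expectation. Moreover, $\sum_x\ell_x\le d_T$ and $\ell_x\le\Lambda^2\tau_x$. Under (7), we have $\Delta(x)\le\min\{2,2c(x)\}$. A phase of cost $W$ therefore has expected regret at most
$$2W+32L\min\{d_T,\Lambda^2W\}.$$
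A failure of (7) adds at most $2T\cdot2T^{-2}\log_2(4T)\le8$ to the expected regret. Summing over the phases and using $\varepsilon^*T=O(\sqrt L\,R^*)$ proves the theorem. $\square$

## Appendix B. Useful Inequalities

**Lemma 11.** *Let $1\le p\le P$, and fix at most $P^p$ subspaces of $\mathbb R^P$ of dimension at most $p$. Let $M$ be the least power of two with $M\ge10^4P^3$. Let $G$ be a $2p\times P$ matrix with independent entries uniform on $\{1,\dots,M\}$. With probability at least $0.99$, we have $\|Gz\|\ge\|z\|/2$ on all these subspaces.*

*Proof.* A unit vector $z$ has a coordinate of modulus at least $P^{-1/2}$. Conditioning on the other entries of a row $G_i$ gives $\mathbb P(|\langle G_i,z\rangle|\le1)\le3\sqrt P/M$. Hence $\mathbb P(\|Gz\|\le1)\le(9P/M^2)^p$.

The unit sphere of each subspace has a $1/(4MP)$-net of size at most $(9MP)^p$. By the union bound, $\|Gz\|>1$ on all these nets, except with probability $(81P^3/M)^p\le0.01$. The claim follows because $\|G\|\le2MP$. $\square$

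**Lemma 12 (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1).** *Let $Y_1,Y_2,\dots$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|Y_j\|\le\nu$ and $\sum_j\mathbb EY_j=I$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le\tfrac12\Big)\le d\,e^{-1/(8\nu)}.$$
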